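# ADDQ Revisited: A Short Convergence Proof by Comparing Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for distributional variants of $Q$-learning tend to be much longer than their scalar counterparts. An example is the theorem of Döring, Wille, Birr, Bîrsan and Slowik on adaptive distributional double $Q$-learning (ADDQ). We give a short, self-contained proof of the full theorem. It rests on one observation: two tables that average their targets with the same step-sizes are, in the long run, no further apart than those targets. Three applications show that the two $Q$-estimates merge, that they reach $Q^*$, and that the return distributions converge. No stochastic approximation theorem, auxiliary algorithm or coupling is needed.

## 1. Introduction

$Q$-learning (Watkins & Dayan, 1992) uses one table both to select the next action and to evaluate it, which biases its estimates upwards. Double $Q$-learning (van Hasselt, 2010) gives these tasks to two tables. ADDQ (Döring et al., 2025) stores two tables of return distributions and interpolates between the two update rules with adaptive weights. Theorem 3.1 of that article shows that categorical ADDQ converges almost surely.

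The original proof, the only one we know of, combines two lines of work. For the means it follows van Hasselt (2010) and first shows that the two tables merge. For the distributions it follows Rowland et al. (2018): it introduces an auxiliary policy evaluation algorithm, proves its convergence separately, and couples it to ADDQ. This takes four applications of the stochastic approximation lemma of Singh et al. (2000), a zero-one law argument for randomly thinned step-sizes, and two expansions of squared Cramér distances with modified step-sizes. Elementary treatments exist for ordinary $Q$-learning (Regehr & Ayoub, 2021; Belomestny et al., 2026), and sharp rates are known for categorical policy evaluation (Kaya & Hashemi, 2026). These results concern a single table.

Our proof keeps several earlier ideas. Comparing the two tables first is due to van Hasselt, and the weighted form of that comparison to Döring et al. The Cramér contraction and the use of the action gap come from Rowland et al. Comparing with targets built from the fixed point goes back to Szepesvári & Littman (1999); see also Wainwright (2019). Our contribution is to arrange the argument so that all contraction estimates are made path by path on the sampled targets.

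- One averaging lemma, proved in a few lines, handles both means and distributions.
- The ADDQ theorem follows from three inequalities of the form $L\le cL$ with $c<1$.
- The proof allows a small persistent difference between the two weights. An example shows that arbitrary differences cannot be allowed.

## 2. $Q$-learning and the categorical parametrization

### 2.1 Tabular $Q$-learning

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $\mathcal X=\mathcal S\times\mathcal A$, and $\gamma\in(0,1)$. Playing $x\in\mathcal X$ produces a reward and a next state $(R,S')\sim p(\cdot\mid x)$. We write $\mathbb E_x$ for the corresponding expectation. The optimal action-value function satisfies Bellman's equation

$$Q^*(x)=\mathbb E_x\big[R+\gamma\max_aQ^*(S',a)\big],\tag{1}$$

and every policy that is greedy for $Q^*$ is optimal (Puterman, 1994, Section 6.2). In particular, if the optimal policy $\pi^*$ is unique, then $\pi^*(s)$ is the only maximizer of $Q^*(s,\cdot)$.

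### 2.2 Categorical targets

Fix atoms $\theta_1<\dots<\theta_m$, put $I=[\theta_1,\theta_m]$, and let $\mathcal F_{C,m}$ be the set of probability measures on the atoms. We identify a probability measure $\nu$ on $I$ with its distribution function $F_\nu\in L^2(I)$. Mixtures become convex combinations, and the Cramér distance becomes the norm distance:

$$\ell_2(\nu,\nu')=\|\nu-\nu'\|,\qquad \bar\ell_2(\eta,\eta')=\|\eta-\eta'\|_\infty:=\max_{x\in\mathcal X}\|\eta(x)-\eta'(x)\|.$$

These measures form a bounded subset of $L^2(I)$, on which the mean $M(\nu)=\theta_m-\int_IF_\nu$ is continuous.

The categorical projection is $\Pi_C\nu=\int\Pi_C\delta_y\,\nu(dy)$, where

$$\Pi_C\delta_y=\frac{\theta_{k+1}-y}{\theta_{k+1}-\theta_k}\,\delta_{\theta_k}+\frac{y-\theta_k}{\theta_{k+1}-\theta_k}\,\delta_{\theta_{k+1}}\qquad\text{for }y\in[\theta_k,\theta_{k+1}].\tag{2}$$

If $r/(1-\gamma)\in I$, then $b_r(z)=r+\gamma z$ maps $I$ into itself, because $b_r(z)$ is a convex combination of $r/(1-\gamma)$ and $z$. For such $r$ we set $K_r\nu=\Pi_C(b_r\#\nu)$, where $\#$ denotes the push-forward. The following two facts are known (Lyle et al., 2019; Rowland et al., 2018). We reprove them in Appendix A.1.

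**Proposition 2.1.** *If $r/(1-\gamma)\in I$ and $\nu,\nu'$ are probability measures on $I$, then*

$$M(K_r\nu)=r+\gamma M(\nu)\qquad\text{and}\qquad\|K_r\nu-K_r\nu'\|\le\sqrt\gamma\,\|\nu-\nu'\|.$$

## 3. ADDQ: Convergence in the tabular setting

### 3.1 The algorithm

ADDQ maintains tables of measures $\eta^A_t,\eta^B_t$ with induced values $Q^i_t(x)=M(\eta^i_t(x))$. We write down both targets in each step, although only one is used.

**Algorithm 1 (step $t$ of ADDQ).** The input consists of the tables, a pair $x_t\in\mathcal X$, and step-sizes $\alpha_t(x)\in[0,1]$ that vanish for $x\ne x_t$.

1. Sample $(R_t,S'_t)\sim p(\cdot\mid x_t)$.
2. For $i\in\{A,B\}$, with $j$ the other index, choose $a^i_t\in\operatorname{argmax}_aQ^i_t(S'_t,a)$ and $\beta^i_t\in[0,1]$. Set
$$\hat\eta^i_t=K_{R_t}\big(\beta^i_t\,\eta^i_t(S'_t,a^i_t)+(1-\beta^i_t)\,\eta^j_t(S'_t,a^i_t)\big).\tag{3}$$
3. Toss a fair coin $Y_t\in\{A,B\}$. For all $i$ and $x$ set
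$$\eta^i_{t+1}(x)=\eta^i_t(x)+\alpha_t(x)\mathbf 1_{\{Y_t=i\}}\big(\hat\eta^i_t-\eta^i_t(x)\big).\tag{4}$$

Formally, there is a filtration $(\mathcal G_t)$ such that the input of step $t$ is $\mathcal G_t$-measurable and everything produced in step $t$ is $\mathcal G_{t+1}$-measurable. Line 1 specifies the conditional law given $\mathcal G_t$. The coin is fair conditionally on $\mathcal G_t$ and the outcomes of lines 1 and 2.

This is the setting of the proof of Döring et al. (2025), where the table to be updated is chosen by independent Bernoulli$(1/2)$ variables. The weights may depend on the whole past, including the transition just observed. Ties may be broken arbitrarily.

### 3.2 The theorem: from coupling to comparing targets

**Theorem 3.1** (Döring et al., 2025). *Start Algorithm 1 from arbitrary tables of probability measures on $[\theta_1,\theta_m]$. Assume that*

- *the rewards lie in $[R_{\min},R_{\max}]$, where $\big[\frac{R_{\min}}{1-\gamma},\frac{R_{\max}}{1-\gamma}\big]\subseteq[\theta_1,\theta_m]$,*
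- *almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x$,*
- *almost surely, $|\beta^A_t-\beta^B_t|\to0$.*

*Then $Q^A_t\to Q^*$ and $Q^B_t\to Q^*$ almost surely. If the optimal policy $\pi^*$ is unique, then $\eta^A_t$ and $\eta^B_t$ also converge almost surely in $\bar\ell_2$ to one table $\eta^*_C\in\mathcal F_{C,m}^{\mathcal X}$, whose greedy policy is $\pi^*$.*

The complete proof is in Appendix A. Its idea is as follows. Up to centered noise, each table moves towards its target in *every* step, with half the step-size. The constant tables $Q^*$ and $\eta_C^*$ obey the same recursion with their own sampled Bellman targets. Subtracting two such recursions bounds the asymptotic distance of two tables by that of their targets.

This bound holds along almost every path. We may therefore use directly that the greedy actions are eventually optimal, although the time from which this holds need not be a stopping time. This is what removes the coupling and the separate policy evaluation result.

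**Remark 3.2.** In place of the third assumption, the proof only uses that almost surely

$$\Delta:=\limsup_t|\beta^A_t-\beta^B_t|<\frac{1-\gamma}{\gamma}.$$

For $\gamma<1/2$ this is no restriction.

### 3.3 A two-state example

The following example, which is not used in the proof, shows that some condition on the weights is needed. Let $\gamma=3/4$ and take the integers $-28,\dots,0$ as atoms. In state $s_1$, actions $a$ and $b$ pay $0$ and $-7$ and lead to $s_2$. In $s_2$, both actions pay $0$ and lead to $s_1$. Start from Dirac measures at the values below, and let the weights depend on the updated pair as shown.

| pair | $Q^*$ | $Q^A_0$ | $Q^B_0$ | $\beta^A$ | $\beta^B$ | target of $A$ | target of $B$ |
|---|---|---|---|---|---|---|---|
| $(s_1,a)$ | $0$ | $0$ | $-9$ | $1$ | $1$ | $\gamma\cdot0$ | $\gamma\cdot(-12)$ |
| $(s_1,b)$ | $-7$ | $-16$ | $-7$ | $0$ | $0$ | $-7+\gamma\cdot(-12)$ | $-7+\gamma\cdot0$ |
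| $(s_2,\cdot)$ | $0$ | $0$ | $-12$ | $1$ | $0$ | $\gamma\cdot0$ | $\gamma\cdot(-16)$ |

In $s_1$, table $A$ prefers $a$ and table $B$ prefers $b$. Every target equals the entry it updates, so neither table ever moves, and neither equals $Q^*$.

The example also explains why the weights must be fixed before the coin is tossed. Replacing both weights by $\beta_t^{Y_t}$ would give the same trajectory with equal weights.

## 4. Summary, limitations, and future work

Convergence of categorical ADDQ follows from one averaging lemma and three comparisons of targets. Like the original result, ours is asymptotic and tabular, and it uses bounded rewards and a fair coin. Two questions remain. (i) What is the largest admissible value of $\Delta$ for a given $\gamma$? We do not claim that Remark 3.2 is sharp. (ii) Is there a comparable argument for quantile ADDQ, whose update is not a mixture of measures?

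## References

Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., and Yudin, N. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

Chatterji, S. D. Martingale convergence and the Radon–Nikodym theorem in Banach spaces. *Mathematica Scandinavica*, 22:21–41, 1968.

Döring, L., Wille, B., Birr, M., Bîrsan, M., and Slowik, M. ADDQ: Adaptive distributional double $Q$-learning. *ICML*, 2025. arXiv:2506.19478.

Kaya, E. C. and Hashemi, A. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.

Kushner, H. J. and Yin, G. G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

Lyle, C., Bellemare, M. G., and Castro, P. S. A comparative analysis of expected and distributional reinforcement learning. *AAAI*, 2019.

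Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Regehr, M. T. and Ayoub, A. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

Rowland, M., Bellemare, M. G., Dabney, W., Munos, R., and Teh, Y. W. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

Singh, S., Jaakkola, T., Littman, M. L., and Szepesvári, C. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.

Szepesvári, C. and Littman, M. L. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8), 1999.

van Hasselt, H. Double Q-learning. *NeurIPS*, 2010.

Wainwright, M. J. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for $Q$-learning. arXiv:1905.06265, 2019.

Watkins, C. J. C. H. and Dayan, P. Q-learning. *Machine Learning*, 8:279–292, 1992.

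## A. Convergence proof for categorical ADDQ

Besides the facts recalled in Section 2.1, we use two classical results. One is Banach's fixed point theorem. The other is that a martingale $(N_t)$ in a separable Hilbert space with $\sup_t\mathbb E\|N_t\|^2<\infty$ converges almost surely (see Chatterji, 1968).

### A.1 The categorical target map (Proof of Proposition 2.1)

By (2), $\Pi_C\delta_y$ has mean $y$. So $\Pi_C$ preserves means, which gives the first claim.

Also by (2), the distribution function of $\Pi_C\delta_y$ is obtained by averaging that of $\delta_y$ over each cell $[\theta_k,\theta_{k+1})$. By Fubini's theorem the same holds for any $\nu$ in place of $\delta_y$. By Jensen's inequality, such averaging does not increase $L^2$-distances. Hence

$$\|K_r\nu-K_r\nu'\|^2\le\int_{\mathbb R}\Big|(F_\nu-F_{\nu'})\Big(\frac{z-r}{\gamma}\Big)\Big|^2dz=\gamma\,\|\nu-\nu'\|^2.\qquad\square$$

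### A.2 An averaging lemma

Put $h_t(x)=\alpha_t(x)/2$, with step-sizes as in Theorem 3.1, and let $H$ be $\mathbb R$ or $L^2(I)$. We say that random tables $u_t:\mathcal X\to H$ **track** random targets $v_t\in H$ if

$$u_{t+1}(x)=(1-h_t(x))\,u_t(x)+h_t(x)\,(v_t+\xi_t)\qquad\text{for all }t\text{ and }x,\tag{5}$$

where the $\xi_t$ are uniformly bounded, $\mathcal G_{t+1}$-measurable, and satisfy $\mathbb E[\xi_t\mid\mathcal G_t]=0$.

The next lemma is a form of the classical Robbins–Monro averaging argument. Shifting the iterate by the tail of the noise series is a standard device; compare the perturbed state methods in Kushner & Yin (2003).

**Lemma A.1.** *If $u_t$ tracks $v_t$ and $u'_t$ tracks $v'_t$, then almost surely*

$$\limsup_t\|u_t-u'_t\|_\infty\le\limsup_t\|v_t-v'_t\|.$$

*Proof.* Since (5) is linear, we may assume $u'=0$ and $v'=0$. Since $\mathcal X$ is finite, we may fix $x$ and drop it from the notation.

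The series $\sum_th_t\xi_t$ converges almost surely. Indeed, for $n\in\mathbb N$ the partial sums of $\sum_t\mathbf 1_{\{h_0^2+\dots+h_t^2\le n\}}h_t\xi_t$ form a martingale. Its increments are orthogonal, so its second moments are at most $nC^2$, where $C$ bounds $\|\xi_t\|$. It therefore converges. Almost surely there is an $n$ for which all the indicators equal one.

Fix a path on which this series converges and $\sum_th_t=\infty$. The tails $\rho_t=\sum_{k\ge t}h_k\xi_k$ tend to zero, and $w_t=u_t+\rho_t$ satisfies

$$w_{t+1}=(1-h_t)\,w_t+h_t\,(v_t+\rho_t).$$

Let $c>\limsup_t\|v_t\|$. From some time $T$ on we have $\|v_t+\rho_t\|\le c$, and so

$$\|w_{t+1}\|-c\le(1-h_t)\big(\|w_t\|-c\big).$$

Since $\prod_{t\ge T}(1-h_t)=0$, iterating gives $\limsup_t\|u_t\|=\limsup_t\|w_t\|\le c$. $\square$

### A.3 Three comparisons (Proof of Theorem 3.1)

All measures stay supported in $I$, so every upper limit below is finite. Because $h_t(x)=0$ for $x\ne x_t$, we have the following two instances of (5).

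**(a)** *The iterates $\eta^i_t$ track $\hat\eta^i_t$.* Indeed, (4) is (5) with

$$\xi_t=\big(2\cdot\mathbf 1_{\{Y_t=i\}}-1\big)\big(\hat\eta^i_t-\eta^i_t(x_t)\big),$$

which is centered because the coin is conditionally fair. Taking means in (4) shows in the same way that $Q^i_t$ tracks $\hat Q^i_t:=M(\hat\eta^i_t)$. By Proposition 2.1,

$$\hat Q^i_t=R_t+\gamma\big(\beta^i_t\,Q^i_t(S'_t,a^i_t)+(1-\beta^i_t)\,Q^j_t(S'_t,a^i_t)\big).\tag{6}$$

**(b)** *A constant deterministic table $u$ tracks any uniformly bounded, $\mathcal G_{t+1}$-measurable $v_t$ with $\mathbb E[v_t\mid\mathcal G_t]=u(x_t)$.* Here we take $\xi_t=u(x_t)-v_t$.

**Step 1: The two $Q$-tables merge.** Let $D_t=\|Q^A_t-Q^B_t\|_\infty$. Abbreviate $f=Q^A_t(S'_t,\cdot)$ and $g=Q^B_t(S'_t,\cdot)$, with maximizers $a=a^A_t$ and $b=a^B_t$. By (6),

$$\frac{\hat Q^A_t-\hat Q^B_t}{\gamma}=\beta^A_t\big(f(a)-g(b)\big)-(1-\beta^A_t)\big(f(b)-g(a)\big)+(\beta^A_t-\beta^B_t)\big(g(b)-f(b)\big).$$

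Since $f(b)\le f(a)$ and $g(a)\le g(b)$, both $f(a)-g(b)$ and $f(b)-g(a)$ lie in

$$[\,f(b)-g(b),\ f(a)-g(a)\,]\subseteq[-D_t,D_t].$$

Thus $|\hat Q^A_t-\hat Q^B_t|\le\gamma\big(1+|\beta^A_t-\beta^B_t|\big)D_t$. With $\Delta=\limsup_t|\beta^A_t-\beta^B_t|$, Lemma A.1 and (a) give

$$\limsup_tD_t\le\gamma(1+\Delta)\limsup_tD_t.$$

As $\gamma(1+\Delta)<1$, we get $D_t\to0$ almost surely.

**Step 2: The $Q$-tables converge to $Q^*$.** Let $E_t=\|Q^A_t-Q^*\|_\infty$. By (1) and (b), $Q^*$ tracks $\hat Q^*_t=R_t+\gamma\max_{a'}Q^*(S'_t,a')$. By (6),

$$\hat Q^A_t=R_t+\gamma\max_{a'}Q^A_t(S'_t,a')+\gamma(1-\beta^A_t)\big(g(a)-f(a)\big).$$

Thus $|\hat Q^A_t-\hat Q^*_t|\le\gamma E_t+\gamma D_t$. Lemma A.1 and Step 1 give

$$\limsup_tE_t\le\gamma\limsup_tE_t.$$

Hence $Q^A_t\to Q^*$ almost surely, and by Step 1 also $Q^B_t\to Q^*$.

**Step 3: The distributions converge.** Suppose that $\pi^*$ is unique. By Proposition 2.1 and the triangle inequality,

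$$(T_C\eta)(x)=\mathbb E_x\big[K_R\,\eta(S',\pi^*(S'))\big]$$

defines a $\sqrt\gamma$-contraction of the compact set $\mathcal F_{C,m}^{\mathcal X}$ in $\|\cdot\|_\infty$. Let $\eta^*_C$ be its fixed point. By (b), $\eta^*_C$ tracks

$$\hat\eta^*_t=K_{R_t}\,\eta^*_C(S'_t,\pi^*(S'_t)).$$

Let $L_t=\max_{i\in\{A,B\}}\|\eta^i_t-\eta^*_C\|_\infty$. In each of the finitely many states, $\pi^*(s)$ is the only maximizer of $Q^*(s,\cdot)$. So by Step 2, on almost every path, $a^A_t=a^B_t=\pi^*(S'_t)$ for all large $t$. For these $t$, both measures mixed in (3) are within $L_t$ of $\eta^*_C(S'_t,\pi^*(S'_t))$, and hence so is their mixture. Proposition 2.1 yields $\|\hat\eta^i_t-\hat\eta^*_t\|\le\sqrt\gamma\,L_t$. Applying Lemma A.1 for $i=A$ and $i=B$ gives

$$\limsup_tL_t\le\sqrt\gamma\,\limsup_tL_t.$$

Thus $L_t\to0$ almost surely, which is the claimed convergence in $\bar\ell_2$.

Finally, continuity of the mean and Step 2 give $M(\eta^*_C(x))=\lim_tQ^A_t(x)=Q^*(x)$ for every $x$. The greedy policy of $\eta^*_C$ is therefore $\pi^*$. $\square$
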